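\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bI}{\bar{I}}
\allowdisplaybreaks

\title{Private Sum Computation: The Exact Trade-Off Region for Uniform and K\"orner--Marton Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several users with correlated keys each send one message to a fusion center, which must recover the sum of their sequences over a finite field and may collude with some of them. For independent uniform sequences and a single mutual information leakage budget, Chou, Kliewer, and Yener found the minimum communication and total key rates, and, under a leakage symmetry assumption, the minimum individual key rates. We remove that assumption and determine the entire region of communication rates, individual key rates, global randomness rate, and leakages, with a separate budget for every colluding set and for every error probability below one. The result holds for i.i.d.\ sources that are uniform given their sum, a class that contains independent uniform sequences and the doubly symmetric source of K\"orner and Marton. When the sum is not constant, the region is a polyhedron with one vertex for each partition of the users. It has a water-filling closed form when the budgets depend only on the number of colluders. Finally, for at least three users with independent uniform sequences and a single budget, we show that every error-free protocol with optimal communication rates and key sum rate masks the sequences with additive shares of zero over a subgroup. For these protocols, leakage symmetry follows from optimality.
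\end{abstract}

\section{Introduction}

Secure summation is the basic primitive behind secure aggregation \cite{bonawitz}. In its simplest form, $L\geq 2$ users receive local randomness derived from a common global randomness, and each sends one message to a fusion center. The fusion center must learn the sum of the users' sequences and nothing else, even with the help of colluding users. Zhao and Sun \cite{zhaosun} showed that each symbol of the sum costs one symbol of communication per user, one symbol of local randomness per user, and $L-1$ symbols of global randomness.

Chou, Kliewer, and Yener \cite{cky} asked how much can be saved when a leakage rate $\delta=\alpha(L-1)$ is tolerated. For independent uniform binary sequences, error-free decoding, and rational $\alpha\in[0,1]$, their capacity theorem \cite[Th.~3]{cky} gives the minimum communication rate $1$, local randomness sum rate $(1-\alpha)L$, and global randomness rate $(1-\alpha)(L-1)$. It also gives the minimum individual local randomness rate $1-\alpha$, but only for protocols with \emph{leakage symmetry}, meaning that each additional colluder changes the leakage by the same amount. These four numbers describe one operating point. They do not say what can be done when the users can store different amounts of randomness, or when some colluding sets must learn less than others.

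Our first contribution is the complete trade-off, with no symmetry assumption and with one leakage budget per colluding set. We obtain it for every error probability $\epsilon\in[0,1)$ and for every i.i.d.\ source over a finite field that is uniform given its (non-constant) sum. The optimal protocols are simple: the users are split into groups, each group uses its own zero-sum one-time pad, and at most $L$ nested groupings are time-shared. The main work is the converse, which extracts these groupings from an arbitrary, possibly nonlinear, protocol. When the budgets depend only on the number of colluders, the region reduces to a water-filling formula. In the setting of \cite{cky}, this formula shows that the minimum individual local randomness rate without leakage symmetry is $\max(0,1-\alpha(L-1))$. This is strictly less than $1-\alpha$ when $L\geq 3$ and $0<\alpha<1$.

Our second contribution concerns the necessity of secret sharing, which is proved under leakage symmetry in \cite[Th.~4]{cky}. For the same setting and $L\geq 3$, we drop this assumption and identify all protocols with optimal communication rates and local randomness sum rate.

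\emph{Related work}: The closest work is \cite{cky}, and we are not aware of a later improvement of its capacity theorem. Unequal protection has been studied with all-or-nothing requirements: prescribed sets of inputs are kept perfectly secret in \cite{lzs,lzc}, and a prescribed linear function is kept perfectly secret in \cite{hu}, which also considers individual key rates. Interactive secure summation is treated in \cite{sun}. For two senders and vanishing leakage, non-uniform sources are studied in a three-party interactive model in \cite{ddmp,dpp}. Our achievability scheme combines the zero-sum keys of \cite{zhaosun} with the padded K\"orner--Marton code of \cite{km,ddmp}.

Our converse builds on two known tools. The first is Narayanan's principal sequence of partitions of a submodular function \cite{nar91}, \cite[Ch.~12]{nar97}, which has also been applied to the clustering of random variables \cite{chan} and to polymatroids on free groups \cite{free}. Our use of it is guided by \cite[Lemma~3.10]{akns}, where a polymatroid is lowered to a nonnegative combination of step functions without changing its singleton values or total rank. The second tool is conditioning on correct decoding \cite{gu,tw}. It leads to a dependence on the error probability of a kind already observed for wiretap channels \cite{gw}.

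Section \ref{secps} defines the problem, and Section \ref{secmr} states the results. The converse is proved in Section \ref{seccv}, the capacity region in Section \ref{secach}, its closed form in Section \ref{secwf}, and the necessity of secret sharing in Section \ref{secss}. Section \ref{seccl} concludes.

\section{Problem Statement}\label{secps}

Notation: $\F$ is a finite field with $q$ elements, and logarithms are in base $q$. We write $[k]\triangleq\{1,\dots,k\}$, with $[0]\triangleq\emptyset$. For $\cA\subseteq[L]$ and variables $(Y_l)_{l\in[L]}$, we write $\cA^c\triangleq[L]\setminus\cA$, $Y_{\cA}\triangleq(Y_l)_{l\in\cA}$, $Y\triangleq Y_{[L]}$, and $Y_{-l}\triangleq Y_{[L]\setminus\{l\}}$. The set of partitions of $\cA$ into nonempty blocks is $\Pi(\cA)$. For $P\in\Pi([L])$, $|P|$ is the number of blocks of $P$, and $\nu_P(\cA)$ is the number of blocks that meet $\cA$.

Fix a distribution $\mu$ on $\F$ with entropy $h\triangleq H(\mu)\in(0,1]$. User $l\in[L]$ holds a sequence $S_l\in\F^n$. The $n$ positions of $S$ are i.i.d.\ with distribution
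\begin{align}
p(s_1,\dots,s_L)=q^{-(L-1)}\,\mu(s_1+\dots+s_L).\label{eqsource}
\end{align}
Equivalently, $\Sigma\triangleq\sum_{l\in[L]}S_l$ has distribution $\mu^n$, and any $L-1$ of the sequences are jointly uniform and independent of $\Sigma$. We call \eqref{eqsource} a \emph{K\"orner--Marton source}, since $L=q=2$ gives the source of \cite{km}. When $\mu$ is uniform, $h=1$ and the $L$ sequences are independent and uniform.

\begin{defn}\label{def1}
A protocol with blocklength $n$ and rates $((R_l^{(X)})_{l\in[L]},(R_l^{(K)})_{l\in[L]},R^{(U)})$ is specified by
\begin{itemize}
\item global randomness $U$, uniform over $\F^{nR^{(U)}}$ and independent of $S$;
\item local randomness $K_l\triangleq e_l(U)\in\F^{nR_l^{(K)}}$ for User $l\in[L]$;
\item a message $X_l\triangleq e_l^{(X)}(K_l,S_l)\in\F^{nR_l^{(X)}}$ from User $l\in[L]$;
\item an estimate $\hat\Sigma\triangleq d(X)$ at the fusion center,
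\end{itemize}
where $e_l$, $e_l^{(X)}$, and $d$ are arbitrary functions. The leakage to a colluding set $\cT\subseteq[L]$ is
\begin{align*}
\LL(\cT)\triangleq I(S;X|\Sigma,S_{\cT},K_{\cT}).
\end{align*}
\end{defn}

The leakage is zero when $|\cT|\geq L-1$, so only the family $\mathfrak{T}\triangleq\{\cT\subseteq[L]:|\cT|\leq L-2\}$ matters.

\begin{defn}\label{def2}
Let $\epsilon\in[0,1)$. A tuple of nonnegative numbers
\begin{align*}
\Lambda=\big((R_l^{(X)})_{l\in[L]},(R_l^{(K)})_{l\in[L]},R^{(U)},(\delta_{\cT})_{\cT\in\mathfrak{T}}\big)
\end{align*}
is $\epsilon$-achievable if there is a sequence of protocols, with blocklengths $n$ tending to infinity, such that the upper limit of each rate is at most the corresponding entry of $\Lambda$, and
\begin{align*}
\limsup\PP[\hat\Sigma\neq\Sigma]\leq\epsilon,\qquad \limsup\LL(\cT)/n\leq\delta_{\cT},\ \forall\cT\in\mathfrak{T}.
\end{align*}
The capacity region $\mathcal{C}_\epsilon$ is the set of $\epsilon$-achievable tuples.
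\end{defn}

Since $\LL(\cT)\leq H(S|\Sigma)=n(L-1)$, the choice $\delta_{\cT}=L-1$ leaves $\cT$ unconstrained.

\begin{ex}[Setting in \cite{cky}]\label{ex1}
Let $q=2$, let $\mu$ be uniform, and require $\hat\Sigma=\Sigma$ with probability one. Set $\delta_{\cT}=\delta=\alpha(L-1)$ for $|\cT|\leq T$, where $0\leq T\leq L-2$, and leave larger sets unconstrained. Leakage symmetry is the further requirement that $\LL(\cT)-\LL(\cT\cup\{j\})$ be the same for all $\cT\in\mathfrak{T}$ and $j\notin\cT$.
\end{ex}

\begin{rem}\label{remfinite}
Independent repetitions of an error-free protocol preserve its rates and normalized leakages. Hence, a converse for $\mathcal{C}_0$ applies to every error-free protocol, at every blocklength.
\end{rem}

\section{Main results}\label{secmr}

Section \ref{secpre} introduces the tuples that span the region. Sections \ref{secconv} and \ref{seccap} give the converse and the capacity results, and Section \ref{secconn} describes the optimal protocols in the setting of Example \ref{ex1}. Throughout, the source is \eqref{eqsource} with $h>0$.

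\subsection{Preliminaries}\label{secpre}

For a probability distribution $\lambda$ on $\Pi([L])$, consider the inequalities
\begin{align}
R_l^{(X)}&\geq h, &&\forall l\in[L],\label{eqX}\\
R_l^{(K)}&\geq h\sum_P\lambda(P)\,\mathds{1}\{\{l\}\notin P\}, &&\forall l\in[L],\label{eqK}\\
R^{(U)}&\geq h\sum_P\lambda(P)\,(L-|P|),\label{eqU}\\
\delta_{\cT}&\geq(1-\epsilon)\,h\sum_P\lambda(P)\,(\nu_P(\cT^c)-1), &&\forall\cT\in\mathfrak{T}.\label{eqD}
\end{align}
Let $v_P$ be the tuple that meets them with equality when $\lambda(P)=1$. Then \eqref{eqX}--\eqref{eqD} say that $\Lambda\geq\sum_P\lambda(P)v_P$ entrywise.

The tuple $v_P$ corresponds to an independent zero-sum pad in each block of $P$. A block $\cB$ uses $|\cB|-1$ random symbols, and a user alone in its block needs no key. A colluding set learns one partial sum for each block that contains a non-colluding user, and the total of these partial sums is already known to it.

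\subsection{Converse results}\label{secconv}

A set of partitions is a \emph{chain} if it is totally ordered by refinement. A chain in $\Pi([L])$ has at most $L$ elements.

\begin{thm}[Converse]\label{thmcv}
Let $\epsilon\in[0,1)$. Every $\Lambda\in\mathcal{C}_\epsilon$ satisfies \eqref{eqX}--\eqref{eqD} for some distribution $\lambda$ supported on a chain.
\end{thm}
\begin{proof}
See Section \ref{seccv}.
\end{proof}

\subsection{Capacity results}\label{seccap}

The next theorem is our main result.

\begin{thm}[Capacity region]\label{thmcap}
For the source \eqref{eqsource} with $h>0$, and for every $L\geq 2$ and $\epsilon\in[0,1)$,
\begin{align*}
\mathcal{C}_\epsilon=\Big\{\Lambda:\ \Lambda\geq\sum_P\lambda(P)v_P\text{ for some distribution $\lambda$ on }\Pi([L])\Big\}.
\end{align*}
The tuples $v_P$, $P\in\Pi([L])$, are distinct and are exactly the vertices of $\mathcal{C}_\epsilon$. When $\mu$ is uniform, every tuple in $\mathcal{C}_0$ is achieved by a sequence of error-free protocols.
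\end{thm}
\begin{proof}
See Section \ref{secach}.
\end{proof}

\begin{ex}
Let $L=4$ and $h=1$, and let the only privacy constraints be $\delta_{\{1,2\}}=\delta_{\{3,4\}}=0$. By \eqref{eqD}, $\lambda$ is supported on $\{\{1,2\},\{3,4\}\}$ and $\{[4]\}$, so the minimum global randomness rate is $2$. If, in each position, only one group of users were allowed to mask its symbols, the rate would be $3$.
\end{ex}

When the budgets depend only on the number of colluders, $\lambda$ can be eliminated. Neither the rates nor the protocol need be symmetric.

\begin{thm}[Water-filling]\label{thmwf}
Let $\epsilon\in[0,1)$, and suppose that $\delta_{\cT}=\delta_{|\cT|}$ for all $\cT\in\mathfrak{T}$. Define $r_l\triangleq\min(R_l^{(K)},h)$, and number the users so that $r_1\leq\dots\leq r_L$. Let $c$ be the largest number in $[0,r_{L-1}]$ such that
\begin{align}
\sum_{l=1}^{L-1}\min(r_l,c)\leq R^{(U)}.\label{eqlevel}
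\end{align}
Then $\Lambda\in\mathcal{C}_\epsilon$ if and only if $R_l^{(X)}\geq h$ for all $l\in[L]$ and
\begin{align}
\delta_t\geq(1-\epsilon)\sum_{l=1}^{L-1-t}\big(h-\min(r_l,c)\big),\qquad t=0,\dots,L-2.\label{eqwf}
\end{align}
\end{thm}
\begin{proof}
See Section \ref{secwf}.
\end{proof}

Thus, for given rates, one scheme minimizes the worst-case leakage for every number of colluders at once. The right-hand side of \eqref{eqwf} is largest at $t=0$, and the left-hand side of \eqref{eqlevel} equals $\min(R^{(U)},\sum_{l=1}^{L-1}r_l)$. This gives the region for a single budget.

\begin{cor}\label{cor1}
Let all sets of at most $T$ users have budget $\delta$, where $0\leq T\leq L-2$, and let the other sets be unconstrained. Then the rates are $\epsilon$-achievable if and only if $R_l^{(X)}\geq h$ for all $l\in[L]$ and
\begin{align*}
R^{(U)}&\geq(L-1)h-\frac{\delta}{1-\epsilon},\\
\sum_{l\neq i}\min(R_l^{(K)},h)&\geq(L-1)h-\frac{\delta}{1-\epsilon},\qquad\forall i\in[L].
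\end{align*}
\end{cor}

\begin{rem}
In Example \ref{ex1}, both right-hand sides equal $(1-\alpha)(L-1)$. Summing the second inequality over $i$ gives $\sum_lR_l^{(K)}\geq(1-\alpha)L$, so Corollary \ref{cor1} contains the three statements of \cite[Th.~3]{cky} that do not assume leakage symmetry. For a single user, it gives
\begin{align*}
\inf R_l^{(K)}=\max\big(0,\,1-\alpha(L-1)\big).
\end{align*}
Therefore, the value $1-\alpha$ in \cite[Th.~3]{cky} does not hold without leakage symmetry when $L\geq 3$ and $0<\alpha<1$. For instance, if $L=3$ and $\alpha=1/2$, the local randomness rates $(0,1,1)$ and $(1/2,1/2,1/2)$ are both achievable with $R^{(U)}=1$.
\end{rem}

\subsection{Connection between secret sharing and private summation}\label{secconn}

As in \cite{cky}, keys of length $H(U)/(L-1)$ are the shares of an $(L-1,L-1,L)$ ramp secret sharing of $U$ when
\begin{align}
I(U;K_{\cT})=\frac{\min(|\cT|,L-1)}{L-1}\,H(U),\qquad\forall\cT\subseteq[L].\label{eqramp}
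\end{align}

\begin{thm}[Necessary condition]\label{thmss}
Let $\mu$ be uniform, and consider an error-free protocol of any blocklength $n$ with $R_l^{(X)}=1$ for all $l\in[L]$.
\begin{enumerate}[(i)]
\item There are permutations $\pi_l$ of $\F^n$ and functions $z_l$ such that, with $Z_l\triangleq z_l(K_l)$,
\begin{align*}
\pi_l(X_l)=S_l+Z_l,\ \forall l\in[L],\qquad\sum_{l\in[L]}Z_l=0.
\end{align*}
\item Suppose also that $L\geq 3$ and that, for some $\alpha\in[0,1]$, $\LL(\emptyset)\leq n\alpha(L-1)$ and $\sum_lR_l^{(K)}\leq(1-\alpha)L$. Then $R_l^{(K)}=1-\alpha$ for all $l$. The maps in (i) can be chosen so that each $z_l$ is injective and $Z$ is uniform over the zero-sum tuples in $V^L$, for an additive subgroup $V$ of $\F^n$ of order $q^{n(1-\alpha)}$. Moreover,
\begin{align*}
\LL(\cT)=n\alpha(L-1-|\cT|),\qquad\forall\cT\subsetneq[L],
\end{align*}
so leakage symmetry holds. If, in addition, $R^{(U)}=(1-\alpha)(L-1)$, then \eqref{eqramp} holds.
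\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{secss}.
\end{proof}

\section{Proof of Theorem \ref{thmcv}}\label{seccv}

We first condition on correct decoding. We then attach a submodular function to the protocols, derive a chain of partitions from it, and check \eqref{eqX}--\eqref{eqD} in turn.

\subsection{Conditioning on correct decoding}

Take a sequence of protocols that $\epsilon$-achieves $\Lambda$, and let $\rho_n$ denote their global randomness rates. Let $\cE\triangleq\{\hat\Sigma=\Sigma\}$, so that $\liminf\PP[\cE]\geq 1-\epsilon>0$. A prime marks entropies, mutual informations, and expectations computed under $\PP[\,\cdot\,|\cE]$.

The variables $U$, $\Sigma$, and $S_l,K_l,X_l$, $l\in[L]$, are functions of $(S,U)$, so their joint entropies are at most $n(L+\rho_n)$. Pass to a subsequence along which $\rho_n$ converges, to $\rho$ say, and along which
\begin{align*}
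\bH(Y)\triangleq\lim H'(Y)/n
\end{align*}
exists for every collection $Y$ of these variables. Define $\bH(\cdot|\cdot)$ and $\bI(\cdot\,;\cdot|\cdot)$ from $\bH$ by the usual formulas. The chain rule, the basic Shannon inequalities, and all functional dependencies pass to the limit. By counting alphabets,
\begin{align}
R_l^{(X)}\geq\bH(X_l),\qquad R_l^{(K)}\geq\bH(K_l),\qquad R^{(U)}\geq\rho\geq\bH(U).\label{eqcount}
\end{align}

\begin{lem}\label{lemlimit}
The following statements hold.
\begin{enumerate}[(i)]
\item $\bH(\Sigma|X)=0$.
\item $\bH(\Sigma)=h$, and $\bH(S_l)=1$ for all $l$. For every $i\in[L]$, $\bH$ is additive over the family formed by $\Sigma$, $U$, and $S_l$, $l\neq i$.
\item $\delta_{\cT}\geq(1-\epsilon)\,\bI(S;X|\Sigma,S_{\cT},K_{\cT})$ for every $\cT\in\mathfrak{T}$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{applimit}.
\end{proof}

\subsection{Construction of the chain}

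For $\cA\subseteq[L]$, define
\begin{align}
g(\cA)\triangleq|\cA|-\bH(S_{\cA}|X,S_{\cA^c})=|\cA|-\bH(S|X)+\bH(S_{\cA^c}|X).\label{eqg}
\end{align}
The keys of the users in $\cA^c$ are deliberately left out of the conditioning: the second expression then shows that $g$ is submodular. Clearly, $g(\emptyset)=0$. For $l\in\cB\subseteq[L]$, the chain rule gives
\begin{align}
g(\cB)-g(\cB\setminus\{l\})=1-\bH(S_l|X,S_{\cB^c})\geq 0,\label{eqinc}
\end{align}
so $g$ is nondecreasing. Since $S_l$ is a function of $(\Sigma,S_{-l})$, Lemma \ref{lemlimit}(i) gives $\bH(S_l|X,S_{-l})=0$, that is, $g(\{l\})=1$.

The next lemma collects what we need about the principal sequence of partitions \cite{nar91,nar97}.

\begin{lem}\label{lemchain}
Let $g:2^{[L]}\to\mathbb{R}$ be nondecreasing and submodular, with $g(\emptyset)=0$ and $g(\{l\})=1$ for all $l$. There are partitions $P_\gamma\in\Pi([L])$, $\gamma\in[0,1]$, such that
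\begin{enumerate}[(i)]
\item $P_\gamma$ refines $P_\beta$ whenever $\gamma\geq\beta$;
\item $\int_0^1\nu_{P_\gamma}(\cA)\,d\gamma\leq g(\cA)$ for every nonempty $\cA\subseteq[L]$;
\item $\int_\beta^1|P_\gamma|\,d\gamma=\sum_{\cB\in P_\beta}(g(\cB)-\beta)$ for every $\beta\in[0,1]$;
\item $g(\cB)-g(\cB\setminus\{l\})\leq 1-\gamma$ whenever $l\in\cB\in P_\gamma$ and $|\cB|\geq 2$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{appchain}.
\end{proof}

Apply Lemma \ref{lemchain} to \eqref{eqg}, and let $\lambda$ be the distribution of $P_\gamma$ for $\gamma$ uniform on $[1-h,1]$. By (i), $\lambda$ is supported on a chain. For every function $f$ on $\Pi([L])$,
\begin{align}
h\sum_P\lambda(P)f(P)=\int_{1-h}^1f(P_\gamma)\,d\gamma.\label{eqlambda}
\end{align}

\subsection{Communication rate converse: Proof of \eqref{eqX}}

For $l\in[L]$,
\begin{align}
\bH(X_l|S_{-l},U)\geq\bI(X_l;\Sigma|S_{-l},U)\stackrel{(a)}{=}\bH(\Sigma|S_{-l},U)\stackrel{(b)}{=}h,\label{eqcut}
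\end{align}
where
\begin{enumerate}[(a)]
\item follows from Lemma \ref{lemlimit}(i), as $(X_l,S_{-l},U)$ determines $X$;
\item follows from Lemma \ref{lemlimit}(ii).
\end{enumerate}
In particular, $\bH(X_l)\geq h$, and \eqref{eqX} follows from \eqref{eqcount}.

\subsection{Local randomness rate converse: Proof of \eqref{eqK}}

Fix $l\in[L]$. Let $\gamma\in[1-h,1]$ be such that $\{l\}\notin P_\gamma$, and let $\cB$ be the block of $P_\gamma$ that contains $l$. Then
\begin{align*}
R_l^{(K)}&\stackrel{(a)}{\geq}\bH(X_l|S_l)\\
&=\bH(X_l)-\bH(S_l)+\bH(S_l|X_l)\\
&\stackrel{(b)}{\geq}h-1+\bH(S_l|X,S_{\cB^c})\\
&\stackrel{(c)}{\geq}h-1+\gamma,
\end{align*}
where
\begin{enumerate}[(a)]
\item follows from \eqref{eqcount}, as $(K_l,S_l)$ determines $X_l$;
\item follows from \eqref{eqcut} and Lemma \ref{lemlimit}(ii), after adding conditioning variables;
\item follows from \eqref{eqinc} and Lemma \ref{lemchain}(iv).
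\end{enumerate}
All such $\gamma$ therefore lie in the interval $[1-h,\,1-h+R_l^{(K)}]$, whose length is $R_l^{(K)}$. By \eqref{eqlambda}, this proves \eqref{eqK}.

\subsection{Global randomness rate converse: Proof of \eqref{eqU}}

For every nonempty $\cB\subseteq[L]$,
\begin{align*}
\bH(X_{\cB}|X_{\cB^c},S)
&=\bH(X_{\cB}|X_{\cB^c},S_{\cB^c})-\bH(S_{\cB}|X_{\cB^c},S_{\cB^c})+\bH(S_{\cB}|X,S_{\cB^c})\\
&\stackrel{(a)}{\geq}\sum_{l\in\cB}\bH(X_l|S_{-l},U)-\bH(S_{\cB}|S_{\cB^c})+\bH(S_{\cB}|X,S_{\cB^c})\\
&\stackrel{(b)}{\geq}|\cB|h-(|\cB|-1+h)+|\cB|-g(\cB)\\
&=|\cB|h-\big(g(\cB)-(1-h)\big),
\end{align*}
where
\begin{enumerate}[(a)]
\item drops $X_{\cB^c}$ from the second term and expands the first by the chain rule, using that $(S_{-l},U)$ determines $(X_{-l},S_{\cB^c})$ for $l\in\cB$;
\item follows from \eqref{eqcut}, \eqref{eqg}, and Lemma \ref{lemlimit}(ii), which gives $\bH(S)=L-1+h$ and $\bH(S_{\cB^c})=L-|\cB|$.
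\end{enumerate}
We sum this bound over the blocks of $P_{1-h}$ and obtain
\begin{align*}
R^{(U)}&\stackrel{(a)}{\geq}\bH(X|S)\\
&\stackrel{(b)}{\geq}\sum_{\cB\in P_{1-h}}\bH(X_{\cB}|X_{\cB^c},S)\\
&\geq Lh-\sum_{\cB\in P_{1-h}}\big(g(\cB)-(1-h)\big)\\
&\stackrel{(c)}{=}\int_{1-h}^1(L-|P_\gamma|)\,d\gamma,
\end{align*}
where
\begin{enumerate}[(a)]
\item follows from \eqref{eqcount}, as $(U,S)$ determines $X$;
\item follows from the chain rule, after adding conditioning variables;
\item is Lemma \ref{lemchain}(iii) with $\beta=1-h$.
\end{enumerate}
By \eqref{eqlambda}, this proves \eqref{eqU}.

\subsection{Leakage converse: Proof of \eqref{eqD}}

Let $\cT\in\mathfrak{T}$, $\cA\triangleq\cT^c$, and $i\in\cA$. Then
\begin{align*}
\bI(S;X|\Sigma,S_{\cT},K_{\cT})
&\stackrel{(a)}{\geq}\bH(S_{\cA\setminus\{i\}}|\Sigma,S_{\cT},U)-\bH(S_{\cA}|X,S_{\cT})\\
&\stackrel{(b)}{=}g(\cA)-1\\
&\stackrel{(c)}{\geq}\int_{1-h}^1(\nu_{P_\gamma}(\cA)-1)\,d\gamma,
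\end{align*}
where
\begin{enumerate}[(a)]
\item follows by writing the mutual information as $\bH(S_{\cA}|\Sigma,S_{\cT},K_{\cT})-\bH(S_{\cA}|X,\Sigma,S_{\cT},K_{\cT})$ and using that $U$ determines $K_{\cT}$;
\item follows from \eqref{eqg}, as the first term equals $|\cA|-1$ by Lemma \ref{lemlimit}(ii);
\item follows from Lemma \ref{lemchain}(ii) and $\nu_{P_\gamma}(\cA)\geq 1$.
\end{enumerate}
Lemma \ref{lemlimit}(iii) and \eqref{eqlambda} now give \eqref{eqD}, which completes the proof of Theorem \ref{thmcv}.

\section{Proof of Theorem \ref{thmcap}}\label{secach}

Together with Theorem \ref{thmcv}, the next proposition gives the formula for $\mathcal{C}_\epsilon$ and the claim on error-free protocols. The proposition does not require \eqref{eqsource}.

\begin{prop}[Achievability]\label{propach}
Consider any i.i.d.\ source on $\F^L$ whose sum has distribution $\mu$. Every tuple that satisfies \eqref{eqX}--\eqref{eqD} for some $\lambda$ is $\epsilon$-achievable. If $\mu$ is uniform and $\epsilon=0$, the protocols can be taken error-free. If, in addition, $\lambda$ is rational, a single protocol suffices.
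\end{prop}

\begin{proof}
\emph{Compression.} We choose $m$ with $m/n\to h$ and a matrix $M\in\F^{m\times n}$ such that $\Sigma$ can be decoded from $M\Sigma$ with vanishing error probability. If $\mu$ is uniform, take $m=n$ and the identity matrix, so that there are no errors. Otherwise, take $m\triangleq\lceil nh+2n^{2/3}\rceil$. The set $\{\sigma:\mu^n(\sigma)\geq q^{-nh-n^{2/3}}\}$ has at most $q^{nh+n^{2/3}}$ elements, and it contains $\Sigma$ with probability $1-o(1)$ by Chebyshev's inequality. For a uniformly random $M$, it contains some $\sigma\neq\Sigma$ with $M\sigma=M\Sigma$ with probability at most $q^{-n^{2/3}}$. Hence, a suitable $M$ exists.

\emph{Masking.} Assign a partition $P^{(j)}$ to each position $j\in[m]$, so that each $P$ is used $m\lambda(P)+O(1)$ times. Independently for each $j$ and each $\cB\in P^{(j)}$, draw $(Z_{l,j})_{l\in\cB}$ uniformly from the zero-sum tuples in $\F^{\cB}$. This takes $L-|P^{(j)}|$ symbols of global randomness for position $j$. Since $Z_{l,j}=0$ when $\{l\}\in P^{(j)}$, the key $K_l$ consists only of the symbols $Z_{l,j}$ with $\{l\}\notin P^{(j)}$. User $l$ sends
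\begin{align*}
X_l\triangleq MS_l+(Z_{l,j})_{j\in[m]},
\end{align*}
and the fusion center decodes $\Sigma$ from $\sum_lX_l=M\Sigma$. The rates converge to the right-hand sides of \eqref{eqX}--\eqref{eqU}.

\emph{Leakage.} Fix $\cT\in\mathfrak{T}$. Let $\Theta$ be the collection of partial sums $\Theta_{j,\cB}\triangleq\sum_{l\in\cB\setminus\cT}(MS_l)_j$, over all $j\in[m]$ and all blocks $\cB\in P^{(j)}$ that meet $\cT^c$. Given $(S,K_{\cT})$, the tuples $(X_{l,j})_{l\in\cB\setminus\cT}$ are independent over these pairs $(j,\cB)$, and each is uniform over the tuples with sum $\Theta_{j,\cB}-\sum_{l\in\cB\cap\cT}Z_{l,j}$. Therefore,
\begin{align*}
\LL(\cT)\stackrel{(a)}{=}I(\Theta;X|\Sigma,S_{\cT},K_{\cT})\leq H(\Theta|\Sigma,S_{\cT})\stackrel{(b)}{\leq}\sum_{j\in[m]}\big(\nu_{P^{(j)}}(\cT^c)-1\big),
\end{align*}
where
\begin{enumerate}[(a)]
\item holds since $\Theta$ is a function of $S$, and the distribution of $X$ given $(S,K_{\cT})$ depends only on $(\Theta,S_{\cT},K_{\cT})$;
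\item holds since, for each $j$, the total of the $\nu_{P^{(j)}}(\cT^c)$ symbols $\Theta_{j,\cB}$ is a function of $(\Sigma,S_{\cT})$.
\end{enumerate}
This settles the case $\epsilon=0$. If $\mu$ is uniform and all the numbers $n\lambda(P)$ are integers, no rounding is needed, and the bounds hold at blocklength $n$.

\emph{Positive error probability.} Append to $U$ and to every $K_l$ the same fresh uniform string $W\in\F^{\lceil\sqrt n\rceil}$, which does not change the limiting rates. Fix a set of values of $W$ with probability $\epsilon_n\to\epsilon$. When $W$ lies in this set, all users send zero; otherwise, they proceed as above. The error probability is at most $\epsilon+o(1)$. Since $W$ is independent of $S$ and of the earlier keys, the new leakage is at most $I(S;X|\Sigma,S_{\cT},K_{\cT},W)$, which is $1-\epsilon_n$ times the earlier leakage.
\end{proof}

It remains to identify the vertices. The region is the sum of the convex hull of the tuples $v_P$ and the nonnegative orthant, so every vertex is some $v_P$. Conversely, suppose that $\sum_{P'}\lambda(P')v_{P'}\leq v_P$. If $\cB\in P$ and $|\cB|\geq 2$, then $\cB^c\in\mathfrak{T}$, and the entry $\delta_{\cB^c}$ of $v_P$ is zero. Hence, $\nu_{P'}(\cB)=1$ whenever $\lambda(P')>0$, so $P$ refines every such $P'$. The entry $R^{(U)}$ gives $\sum_{P'}\lambda(P')|P'|\geq|P|$, which then forces $\lambda(P)=1$. Thus, the tuples $v_P$ are distinct, and each is a vertex.

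\section{Proof of Theorem \ref{thmwf}}\label{secwf}

Let $w_l\triangleq\min(r_l,c)$. For a distribution $\lambda$ on $\Pi([L])$, define
\begin{align*}
\eta(\cA)\triangleq h\sum_P\lambda(P)\big(|\cA|-\nu_P(\cA)\big),\qquad\cA\subseteq[L].
\end{align*}
Then \eqref{eqU} reads $\eta([L])\leq R^{(U)}$, and \eqref{eqD} reads
\begin{align*}
\delta_t\geq(1-\epsilon)\Big[(L-1-t)h-\min_{|\cA|=L-t}\eta(\cA)\Big],\qquad t=0,\dots,L-2.
\end{align*}
By Theorem \ref{thmcap}, it is enough to prove the following lemma.

\begin{lem}
Every $\lambda$ that satisfies \eqref{eqK} and \eqref{eqU} has
\begin{align}
\min_{|\cA|=L-t}\eta(\cA)\leq\sum_{l=1}^{L-1-t}w_l,\qquad t=0,\dots,L-2,\label{eqeta}
\end{align}
and one such $\lambda$ attains equality for all $t$.
\end{lem}

\begin{proof}
Adding User $l$ to $\cA$ increases $|\cA|-\nu_P(\cA)$ by at most $\mathds{1}\{\{l\}\notin P\}$. Hence, it increases $\eta$ by at most $h$ and, by \eqref{eqK}, by at most $R_l^{(K)}$. Since $\eta$ vanishes on singletons,
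\begin{align}
\eta([k]\cup\{j\})\leq\sum_{l=1}^kr_l,\qquad 0\leq k<j\leq L.\label{eqlow}
\end{align}
Fix $t$. If $r_{L-1-t}\leq c$, then \eqref{eqlow} with $k=L-1-t$ gives \eqref{eqeta}.

Otherwise, let $k\leq L-2-t$ be the number of users with $r_l\leq c$. Now $c<r_{L-1}$, so \eqref{eqlevel} is an equality by continuity, and
\begin{align}
\eta([L])\leq R^{(U)}=\sum_{l=1}^kr_l+(L-1-k)c.\label{eqhigh}
\end{align}
Let $\psi(j)$ be the average of $\eta([k]\cup\mathcal{J})$ over the $j$-element subsets $\mathcal{J}$ of $\{k+1,\dots,L\}$. Each $\nu_P$ is submodular, so $\eta$ is supermodular, and averaging gives $\psi(j+2)+\psi(j)\geq 2\psi(j+1)$. By \eqref{eqlow} and \eqref{eqhigh}, the bound
\begin{align*}
\psi(j)\leq\sum_{l=1}^kr_l+(j-1)c
\end{align*}
holds at $j=1$ and at $j=L-k$. By convexity, it also holds at $j=L-k-t$, where its right-hand side equals $\sum_{l=1}^{L-1-t}w_l$. This proves \eqref{eqeta}.

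To attain equality, draw $x$ uniformly from $[0,h]$, put the users in $\cB_x\triangleq\{l:w_l>x\}$ in one block, and leave every other user alone. Let $\lambda$ be the distribution of this partition. Since $w_{L-1}=w_L=c$, the set $\cB_x$ never has exactly one element. Hence, the right-hand side of \eqref{eqK} equals $w_l\leq R_l^{(K)}$. For nonempty $\cA$,
\begin{align*}
\eta(\cA)=\int_0^h\max(|\cA\cap\cB_x|-1,0)\,dx=\sum_{l\in\cA}w_l-\max_{l\in\cA}w_l.
\end{align*}
With $\cA=[L]$, this identity and \eqref{eqlevel} give \eqref{eqU}. Among the sets of size $L-t$, the minimum of $\eta$ is attained at $[L-t]$ and equals the right-hand side of \eqref{eqeta}.
\end{proof}

\section{Proof of Theorem \ref{thmss}}\label{secss}

\subsection{Additive form: Proof of (i)}

For a value $u$ of $U$, define $f_{l,u}(s)\triangleq e_l^{(X)}(e_l(u),s)$. Every value of $(S,U)$ has positive probability, so
\begin{align}
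d\big(f_{1,u}(s_1),\dots,f_{L,u}(s_L)\big)=\sum_{l\in[L]}s_l,\qquad\forall u,s_1,\dots,s_L.\label{eqcorrect}
\end{align}
Varying only $s_l$ shows that $f_{l,u}:\F^n\to\F^n$ is injective, hence bijective. Fix a value $u_0$, and let $\pi_l\triangleq f_{l,u_0}^{-1}$. By \eqref{eqcorrect} at $u_0$, we have $d(x)=\sum_l\pi_l(x_l)$ for every $x$. Substituting this into \eqref{eqcorrect} gives
\begin{align*}
\sum_{l\in[L]}\big[\pi_l(f_{l,u}(s_l))-s_l\big]=0,\qquad\forall u,s_1,\dots,s_L.
\end{align*}
Only the $l$th term involves $s_l$, so that term is constant in $s_l$. It depends on $u$ only through $e_l(u)$, and we call it $z_l(e_l(u))$. This proves (i). By construction, $z_l(e_l(u_0))=0$.

\subsection{Distribution of the masks: Proof of (ii)}

Since $S$ is uniform and independent of $Z$, the vector $S+Z$ is independent of $Z$, and so is $X$. Given $X$, the variables $S$ and $Z$ determine each other. Hence, $H(S|X)=H(Z)$, and
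\begin{align*}
\LL(\emptyset)=H(S|\Sigma)-H(S|X)=n(L-1)-H(Z).
\end{align*}
Let $k\triangleq n(1-\alpha)$. For every $i\in[L]$,
\begin{align*}
(L-1)k\stackrel{(a)}{\leq}H(Z)\stackrel{(b)}{=}H(Z_{-i})\leq\sum_{l\neq i}H(Z_l)\stackrel{(c)}{\leq}\sum_{l\neq i}nR_l^{(K)},
\end{align*}
where
\begin{enumerate}[(a)]
\item is the assumption on $\LL(\emptyset)$;
\item holds since the masks sum to zero;
\item holds since $K_l$ determines $Z_l$.
\end{enumerate}
By the assumption on the sum rate, the average over $i$ of the last expression is at most $(L-1)k$. All these inequalities are therefore equalities, for every $i$. It follows that $nR_l^{(K)}=H(Z_l)=k$ for all $l$, and that any $L-1$ masks are independent. In particular, $z_l$ is injective, and $Z_l$ is uniform over a set $V_l$ of size $q^k$. This set contains $0$.

Let $i,j,l$ be distinct. By independence of the masks in $Z_{-l}$, the pair $(Z_i,Z_j)$ can take any value in $V_i\times V_j$ while the other masks in $Z_{-l}$ are zero. Hence,
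\begin{align*}
V_i+V_j\subseteq-V_l.
\end{align*}
The sets all contain $0$ and have the same size, so $V_i=-V_l=V_j$. As $L\geq 3$, they all equal one set $V$, with $V=-V$ and $V+V\subseteq V$. Thus, $V$ is a subgroup, and $Z$ is uniform over the zero-sum tuples in $V^L$.

For $\cT\subsetneq[L]$, the variables $(X,S_{\cT},K_{\cT})$ and $(X,Z_{\cT})$ determine each other. Hence,
\begin{align*}
\LL(\cT)&=H(S|\Sigma,S_{\cT},K_{\cT})-H(S|X,S_{\cT},K_{\cT})\\
&=n(L-1-|\cT|)-H(Z|Z_{\cT})\\
&=(n-k)(L-1-|\cT|),
\end{align*}
as claimed. Finally, for every $\cT\subseteq[L]$, we have $I(U;K_{\cT})=H(Z_{\cT})=k\min(|\cT|,L-1)$. This is \eqref{eqramp} when $H(U)=(L-1)k$.

\section{Concluding remarks}\label{seccl}

For i.i.d.\ sources that are uniform given their sum, the trade-off among communication, local randomness, global randomness, and the leakage to each colluding set is governed by the partitions of the users. At every error probability below one, time-sharing among at most $L$ nested partitions attains the whole region. In the setting of \cite{cky} with $L\geq 3$, leakage symmetry holds automatically for protocols with optimal communication rates and local randomness sum rate, while protocols without it can give an individual user less randomness when $0<\alpha<1$.

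For other i.i.d.\ sources, Proposition \ref{propach} still gives an inner bound, so \eqref{eqsource} is the most costly source with a given distribution of the sum. Our converse does not cover those sources. In particular, we leave open the region for independent non-uniform sequences with positive leakage.

\appendices

\section{Proof of Lemma \ref{lemlimit}}\label{applimit}

Statement (i) holds because $\Sigma=d(X)$ on $\cE$.

For (ii), let $\xi\triangleq-\log\mu^n(\Sigma)$. Under $\PP$, it has mean $nh$ and variance $nv$, where $v<\infty$ depends only on $\mu$. By the Cauchy--Schwarz inequality,
\begin{align*}
|\mathbb{E}'[\xi]-nh|\leq\sqrt{\mathbb{E}'[(\xi-nh)^2]}\leq\sqrt{nv/\PP[\cE]}=o(n).
\end{align*}
The event $\cE$ is determined by $(S,U)$. By \eqref{eqsource}, a pair $(s,u)$ in this event has conditional probability $q^{-n(L-1+\rho_n)}\mu^n(\sum_ls_l)/\PP[\cE]$. Therefore,
\begin{align*}
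H'(S,U)=n(L-1+\rho_n)+\mathbb{E}'[\xi]+\log\PP[\cE].
\end{align*}
Since $(\Sigma,S_{-i})$ and $S$ determine each other, we obtain
\begin{align*}
\bH(\Sigma,U,S_{-i})=h+\rho+L-1.
\end{align*}
On the other hand, $H'(\Sigma)\leq\mathbb{E}'[\xi]$ by Gibbs' inequality, so $\bH(\Sigma)\leq h$. Also, $\bH(U)\leq\rho$ and $\bH(S_l)\leq 1$. These upper bounds add up to the joint value above. By subadditivity, each of them is an equality, and $\bH$ is additive on every subfamily. As $L\geq 2$ and $i$ is arbitrary, $\bH(S_l)=1$ for all $l$.

For (iii), let $J$ be the indicator of $\cE$, and let $Y\triangleq(\Sigma,S_{\cT},K_{\cT})$. Then
\begin{align*}
\PP[\cE]\,I'(S;X|Y)\leq I(S;X|Y,J)\leq I(S;X,J|Y)\leq\LL(\cT)+H(J)\leq\LL(\cT)+1.
\end{align*}
Dividing by $n$ and taking limits proves (iii).

\section{Proof of Lemma \ref{lemchain}}\label{appchain}

For nonempty $\cA\subseteq[L]$ and $\gamma\in[0,1]$, define
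\begin{align*}
\phi_{\cA}(\gamma)\triangleq\min_{P\in\Pi(\cA)}\sum_{\cB\in P}(g(\cB)-\gamma),
\end{align*}
and call a minimizing partition $(\cA,\gamma)$-\emph{optimal}. We have $\phi_{\cA}(0)=g(\cA)$ by subadditivity of $g$. We have $\phi_{\cA}(1)=0$, because $g(\cB)\geq 1$ for nonempty $\cB$, with equality for singletons. The function $\phi_{\cA}$ is the minimum of finitely many affine functions, with slopes $-|P|$. Hence, for all but finitely many $\gamma$, every $(\cA,\gamma)$-optimal partition has $-\frac{d}{d\gamma}\phi_{\cA}(\gamma)$ blocks.

Let $P_\gamma$ be an $([L],\gamma)$-optimal partition with the fewest blocks. We use the following nesting property, which is due to Narayanan (see \cite{nar91} and \cite[Th.~12.2.3]{nar97}), and include a proof for completeness.

\emph{Claim: If $\cD$ is a block of an $(\cA,\gamma)$-optimal partition and $0\leq\beta\leq\gamma$, then $\cD$ lies in one block of $P_\beta$.}

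Let $\cB_1,\dots,\cB_k$ be the blocks of $P_\beta$ that meet $\cD$. Splitting $\cD$ along these blocks cannot improve an optimal partition, so
\begin{align}
\sum_{i=1}^kg(\cD\cap\cB_i)-g(\cD)\geq(k-1)\gamma\geq(k-1)\beta.\label{eqsplit}
\end{align}
Let $\cD_0\triangleq\cD$ and $\cD_i\triangleq\cD_{i-1}\cup\cB_i$. Since $\cD_{i-1}\cap\cB_i=\cD\cap\cB_i$, submodularity gives
\begin{align*}
g(\cD_i)-g(\cD_{i-1})\leq g(\cB_i)-g(\cD\cap\cB_i).
\end{align*}
Summing over $i$ and using \eqref{eqsplit}, we obtain
\begin{align*}
g(\cD_k)-\beta\leq\sum_{i=1}^k(g(\cB_i)-\beta).
\end{align*}
As $\cD_k=\cB_1\cup\dots\cup\cB_k$, merging these blocks of $P_\beta$ gives an $([L],\beta)$-optimal partition. By the choice of $P_\beta$, we must have $k=1$, which proves the claim.

The claim with $\cA=[L]$ gives (i). In particular, $\gamma\mapsto P_\gamma$ is piecewise constant. The claim with $\beta=\gamma$ shows that $\nu_{P_\gamma}(\cA)$ is at most the number of blocks of any $(\cA,\gamma)$-optimal partition. Therefore,
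\begin{align*}
\int_0^1\nu_{P_\gamma}(\cA)\,d\gamma\leq\phi_{\cA}(0)-\phi_{\cA}(1)=g(\cA),
\end{align*}
which is (ii). Similarly,
\begin{align*}
\int_\beta^1|P_\gamma|\,d\gamma=\phi_{[L]}(\beta)-\phi_{[L]}(1)=\sum_{\cB\in P_\beta}(g(\cB)-\beta),
\end{align*}
which is (iii). Finally, splitting a block $\cB\in P_\gamma$ into $\{l\}$ and $\cB\setminus\{l\}$ cannot improve $P_\gamma$. Hence, $g(\cB)-\gamma\leq(1-\gamma)+(g(\cB\setminus\{l\})-\gamma)$, which is (iv).

\begin{thebibliography}{99}

\bibitem{bonawitz}
K.~Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM Conf. Computer and Communications Security}, 2017.

\bibitem{zhaosun}
Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458, 2022.

\bibitem{cky}
R.~A.~Chou, J.~Kliewer, and A.~Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.

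\bibitem{lzs}
Z.~Li, Y.~Zhao, and H.~Sun, ``Weakly secure summation with colluding users,'' arXiv:2304.09771, 2023.

\bibitem{lzc}
Z.~Li, X.~Zhang, and G.~Caire, ``Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2512.16112, 2025.

\bibitem{hu}
L.~Hu and S.~Ulukus, ``On the capacity region of individual key rates in vector linear secure aggregation,'' arXiv:2601.03241, 2026.

\bibitem{sun}
H.~Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.

\bibitem{ddmp}
D.~Data, B.~K.~Dey, M.~Mishra, and V.~M.~Prabhakaran, ``How to securely compute the modulo-two sum of binary sources,'' in \emph{Proc. IEEE Information Theory Workshop}, 2014, arXiv:1405.2555.

\bibitem{dpp}
D.~Data, V.~M.~Prabhakaran, and M.~M.~Prabhakaran, ``Communication and randomness lower bounds for secure computation,'' arXiv:1512.07735, 2015.

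\bibitem{km}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~219--221, 1979.

\bibitem{nar91}
H.~Narayanan, ``The principal lattice of partitions of a submodular function,'' \emph{Linear Algebra Appl.}, vol.~144, pp.~179--216, 1991.

\bibitem{nar97}
H.~Narayanan, \emph{Submodular Functions and Electrical Networks}. North-Holland, 1997.

\bibitem{chan}
C.~Chan, A.~Al-Bashabsheh, Q.~Zhou, T.~Kaced, and T.~Liu, ``Info-clustering: A mathematical theory for data clustering,'' arXiv:1605.01233, 2016.

\bibitem{free}
``Polymatroids on free groups,'' arXiv:2612.51137.

\bibitem{akns}
M.~Abo~Khamis, P.~G.~Kolaitis, H.~Q.~Ngo, and D.~Suciu, ``Bag query containment and information theory,'' arXiv:1906.09727, 2019.

\bibitem{gu}
W.~Gu and M.~Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2009.

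\bibitem{tw}
H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, pp.~689--703, 2020.

\bibitem{gw}
E.~Graves and T.~F.~Wong, ``Wiretap channel capacity: Secrecy criteria, strong converse, and phase change,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2017.

\end{thebibliography}

\end{document}
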